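# Learning and Manipulation in Belief-Dependent Networks Using Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed parameter estimation when the network reacts to the beliefs it carries. In every slot a scheduler sees the history and selects one of finitely many laws for the averaging matrix. It cannot alter a signal or a message. We prove that learning is guaranteed against all schedulers that keep the network connected if and only if the mean matrices have a common stationary distribution. When they do, the agents rule out exactly the states that a Bayesian fusion center rules out, with no bound on the time between contacts and even with adaptively chosen experiments. When they do not, the failure is complete. For every sufficiently weak signal model shared by the agents and every target state, a scheduler that does not know the truth makes dual averaging converge to the target, at least as fast as if the target were true. The fraction of slots it must control is of the order of the signal strength. A linear-algebraic test identifies the agents whose evidence can be overridden. We also show that homophily alone can cause exponentially fast mislearning.

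## I. Introduction

The aggregation of dispersed observations is a long-standing subject in control, signal processing and economics [1]–[4]. Each agent sees signals that may be insufficient to identify an unknown state, and relies on its neighbors for the rest. Shahrampour and Jadbabaie [5] showed that geometric pooling followed by Bayes' rule is distributed dual averaging [6] with unit stepsize, and that it learns exponentially fast under randomized gossip. Finite-time bounds and large deviations results followed [7]–[10]. Molavi, Tahbaz-Salehi and Jadbabaie [11] proved learning for a broad class of nonlinear rules, recently extended to time-varying rules in [12]. Parasnis, Franceschetti and Touri [13] treated random networks with long spells of poor connectivity.

In these works the network is fixed in advance or independent of the signals. Actual networks often are not. People drop contacts they disagree with, platforms choose whose opinion to display, and sensors transmit when they have something to report. State-dependent communication has been analyzed for particular protocols with doubly stochastic weights [14], [15]. Other work considers agents who falsify their beliefs [16], or gains robustness from a second, purely local belief [17]. To our knowledge, it has not been determined which networks let honest, averaging agents learn when the contacts depend on the data.

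This paper settles that question for schedulers that choose among finitely many laws for the averaging matrix. The starting point is the observation in [5] that agents with unit stepsize never stop adapting and nevertheless learn. We let the network adapt as well, and obtain a dichotomy (Theorem 10). If each agent's expected influence is conserved, the agents learn exactly what a fusion center learns (Theorem 4). Otherwise, when signals are weak, the scheduler can dictate what they learn (Theorem 8). Symmetric gossip and Metropolis weights fall on the safe side. One-way gossip and the equal-neighbor rule [18] generally do not.

The key observation is that a signal of strength $\varepsilon$ moves a log-belief by order $\varepsilon$, but carries only order $\varepsilon^2$ of information. A scheduler that can change a signal's weight after seeing it turns the fluctuation into a drift, much as in Parrondo's games [19]. We use Blackwell's approachability argument [20] to do this against all competing states at once. The positive result combines the absolute probability processes and convex comparison functions of Touri and Nedić [21] with the comparison to harmonic and arithmetic means that underlies [11], [12]. Hellinger estimates replace the usual assumptions on the frequency of contacts.

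Section II sets up the model. Section III compares the network with the fusion center. Section IV analyzes learning rates and manipulation, and proves the dichotomy. Section V concludes.

## II. Preliminaries

### A. Agents and Signals

The agents $V=\{1,\dots,n\}$, $n\ge2$, seek a true state $\theta^*$ in a finite set $\Theta$. The belief of agent $i$ at time $t$ is $\mu_{i,t}$. Priors are deterministic and have full support. In slot $t$, agent $i$ observes a signal $s_i^t$ with strictly positive likelihoods $\ell_{i,t}(\cdot|\theta)$, which are densities with respect to a fixed measure. Probabilities and expectations are taken under $\theta^*$ unless another state is indicated.

Let $\mathcal F_t$ be the history before slot $t$. Let $\mathcal G_t$ contain, in addition, everything that happens in slot $t$ except the signals. The likelihoods $\ell_{i,t}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the signals are independent across agents, with densities $\ell_{i,t}(\cdot|\theta^*)$. Thus signals may depend on the past, and experiments may be chosen adaptively. Section III works in this generality. Section IV assumes the i.i.d. setting:

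**A1.** The likelihoods $\ell_i$ do not depend on time or history, and any two states are distinguished by some agent.

**A2.** All log-likelihood ratios have finite variance.

Agent $i$ *learns* on a path if $\mu_{i,t}(\theta^*)\to1$ on that path.

### B. Updates and Communication Structure

Slot $t$ has a row-stochastic matrix $W(t)$. Dual averaging with unit stepsize and the entropic proximal function is

$$z_{i,t+1}(\theta)=\sum_jW_{ij}(t)z_{j,t}(\theta)+\log\ell_{i,t}(s_i^t|\theta),\qquad \mu_{i,t}\propto e^{z_{i,t}},\tag{1}$$

with $z_{i,0}=\log\mu_{i,0}$. For pairwise gossip and a common prior, this is the algorithm of [5].

More generally, a pooling rule is *admissible* if agent $i$ forms $\mathcal G_t$-measurable numbers $v_{i,t}(\theta)$ with

$$\Big(\sum_j\frac{W_{ij}(t)}{\mu_{j,t}(\theta)}\Big)^{-1}\le v_{i,t}(\theta)\le\sum_jW_{ij}(t)\mu_{j,t}(\theta),\tag{2}$$

normalizes them to $\nu_{i,t}=v_{i,t}/Z_{i,t}$, and applies Bayes' rule:

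$$\mu_{i,t+1}(\theta)=\frac{\nu_{i,t}(\theta)\,\ell_{i,t}(s_i^t|\theta)}{m_{i,t}(s_i^t)},\qquad m_{i,t}=\sum_\theta\nu_{i,t}(\theta)\ell_{i,t}(\cdot|\theta).\tag{3}$$

Note that $Z_{i,t}\le1$. The geometric mean gives (1). Linear pooling is admissible, as are the rules of [11], [12] with logarithmic curvature in $[-1,1]$.

A *menu* consists of actions $a=1,\dots,K$. Action $a$ draws $W(t)$ from a finitely supported law with mean $\bar W_a$. Let $\mathcal W$ be the union of the supports, and let $\delta$ be the smallest positive entry occurring in $\mathcal W$. Every menu is assumed to satisfy the following.

**A3.** All matrices in $\mathcal W$ have positive diagonals, and $\bar W=\frac1K\sum_a\bar W_a$ is irreducible.

**Definition 1.** A *scheduler* draws the action of slot $t$ from an $\mathcal F_t$-measurable distribution $p_t$. It has *strength* at most $\eta$ if $p_t(a)\ge(1-\eta)/K$ for all $a,t$. It is *uniformly connected* if, for some $N$ and $\beta>0$ and all $t$,

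$$\mathbb P\big(W(t+N-1)\cdots W(t)\text{ is entrywise positive}\mid\mathcal F_t\big)\ge\beta .$$

Strength $\eta$ means that the scheduler controls each slot with probability $\eta$, and the action is otherwise uniform. At strength at most $1/2$, every $W\in\mathcal W$ has conditional probability at least some $q>0$ determined by the menu. By A3, some product of matrices from $\mathcal W$ is positive. Such schedulers are therefore uniformly connected, with $N$ and $\beta$ depending only on the menu.

### C. Problem Formulation

We ask which menus guarantee learning. Let $\pi>0$ be the stationary distribution of $\bar W$, and put

$$D(\theta,\theta')=\sum_i\pi_iD_{KL}\big(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\theta')\big),\qquad b_a^T=\pi^T\bar W_a-\pi^T .$$

Write $\omega(y)=\max_iy_i-\min_iy_i$ and $\chi(y)=-\min_ab_a^Ty$. Each $b_a$ is a difference of probability vectors, and $\sum_ab_a=0$. Hence, for every $a$,

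$$|b_a^Ty|\le\omega(y),\qquad \chi(y)\ge|b_a^Ty|/K.\tag{4}$$

**Definition 2.** Agent $i$ is *exposed* if $b_a^TW_r\cdots W_1\mathbf e_i\ne0$ for some action $a$, some $r\ge0$ and some $W_1,\dots,W_r\in\mathcal W$. Otherwise it is *protected*.

The span of the rows $b_a^TW_r\cdots W_1$ with $r\le k$ grows strictly with $k$ until it stabilizes. So $r\le n-1$ suffices, and exposure can be decided by linear algebra, as in the equivalence test for probabilistic automata [22]. No agent is exposed exactly when every $b_a$ vanishes, that is, when the $\bar W_a$ have a common stationary distribution.

We use the following standard facts.

**Lemma 3.** (i) Let $X_t\ge0$ be $\mathcal F_t$-measurable. Let $a_t,c_t\ge0$ be $\mathcal F_{t+1}$-measurable, with $c_t$ uniformly bounded and almost surely summable. If $\mathbb E[X_{t+1}+a_t-c_t\mid\mathcal F_t]\le X_t$, then almost surely $X_t$ converges and $\sum_ta_t<\infty$.

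(ii) A sequence bounded in $L^2$ is almost surely $o(t)$. If it is a martingale difference sequence, so are its partial sums $o(t)$.

Part (i) is the Robbins–Siegmund theorem [23] combined with the conditional Borel–Cantelli lemma. Part (ii) follows from Borel–Cantelli and the martingale strong law [24, Ch. VII].

## III. Bayesian Learning via Conserved Influence

This section uses no menu. We say that *influence is conserved* if there are $\alpha>0$ and random probability vectors $\pi(t)$, with $\pi(0)$ deterministic and $\pi(t+1)$ measurable with respect to $\mathcal G_t$, such that

$$\mathbb E[\pi(t+1)^TW(t)\mid\mathcal F_t]=\pi(t)^T,\qquad \pi_i(t)\ge\alpha,\qquad W_{ii}(t)\ge\alpha.\tag{5}$$

This is an absolute probability process [21] with one added requirement: the weight $\pi_i(t+1)$ of the signal $s_i^t$ is determined before that signal is seen.

The *flow graph* joins $i$ and $j$ when $\sum_t(W_{ij}(t)+W_{ji}(t))=\infty$. The *fusion center* applies Bayes' rule to all signals, starting from a prior with full support.

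**Theorem 4.** *Suppose that influence is conserved and pooling is admissible. Then almost surely every $\mu_{i,t}$ converges. Almost surely on the event that the flow graph is connected, the limits coincide and have the same support as the limiting posterior of the fusion center.*

*Proof.* The likelihood ratio

$$\Lambda_t(\theta)=\prod_{\tau<t}\prod_i\frac{\ell_{i,\tau}(s_i^\tau|\theta)}{\ell_{i,\tau}(s_i^\tau|\theta^*)}$$

is a nonnegative martingale. The fusion center's limiting support is therefore $\{\theta:\Lambda_\infty(\theta)>0\}$. We omit the index $t$ where it is clear, and write

$$\ell_i^\theta=\ell_{i,t}(\cdot|\theta),\qquad \ell_i^*=\ell_i^{\theta^*},\qquad r_t=\sum_i(1-Z_{i,t}),$$

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad h_i=h(m_i,\ell_i^*).$$

*Step 1: no agent discards a state that the fusion center keeps.* Set

$$U_t(\theta)=\sum_i\frac{\pi_i(t)}{\mu_{i,t}(\theta)},\qquad \tilde U_t(\theta)=\sum_i\frac{\pi_i(t+1)}{\nu_{i,t}(\theta)} .$$

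By (2), and since $\sum_jW_{ij}/\mu_j(\theta)\ge1$,

$$\frac1{\nu_i(\theta)}\le Z_i\sum_j\frac{W_{ij}}{\mu_j(\theta)}\le\sum_j\frac{W_{ij}}{\mu_j(\theta)}-(1-Z_i).\tag{6}$$

With (5), this gives $\mathbb E[\tilde U_t(\theta)+\alpha r_t\mid\mathcal F_t]\le U_t(\theta)$. By (3) and conditional independence,

$$\mathbb E[\Lambda_{t+1}(\theta)U_{t+1}(\theta)\mid\mathcal G_t]=\Lambda_t(\theta)\tilde U_t(\theta).$$

So $\Lambda_t(\theta)U_t(\theta)$ is a nonnegative supermartingale, and is almost surely bounded. Since $\mu_{i,t}(\theta)\ge\alpha/U_t(\theta)$, we have $\liminf_t\mu_{i,t}(\theta)>0$ whenever $\Lambda_\infty(\theta)>0$.

Now take $\theta=\theta^*$, for which $\Lambda_t=1$, and drop the argument of $U$. Lemma 3 gives $\sum_tr_t<\infty$. The interleaved sequence $U_0,\tilde U_0,U_1,\dots$ is a nonnegative supermartingale, so $\sup_t\tilde U_t<\infty$.

*Step 2: forecast errors are square summable.* We have $U_{t+1}=\tilde U_t\sum_jw_jY_j$, where $Y_j=m_j(s_j^t)/\ell_j^*(s_j^t)$. The weights $w_j\ge\alpha/\tilde U_t$ are $\mathcal G_t$-measurable and sum to one. Given $\mathcal G_t$, the $Y_j$ are independent with mean one.

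Fix $i$ and let $A=1-w_i+w_iY_i$. Since $\sqrt A+1\le2(\sqrt{Y_i}+1)$, we have $|\sqrt A-1|\ge w_i|\sqrt{Y_i}-1|/2$. Jensen's inequality in the variables $Y_j$, $j\neq i$, gives

$$\mathbb E\Big[\sqrt{U_{t+1}/\tilde U_t}\,\Big|\,\mathcal G_t\Big]\le\mathbb E[\sqrt A\mid\mathcal G_t]=1-\tfrac12\mathbb E[(\sqrt A-1)^2\mid\mathcal G_t]\le1-\frac{w_i^2h_i^2}8 .$$

Also $\mathbb E[\tilde U_t^{1/2}\mid\mathcal F_t]\le U_t^{1/2}$. Apply Lemma 3 to $U_t^{1/2}$ with $a_t=\alpha^2h_i^2\tilde U_t^{-3/2}/8$. Because $\tilde U_t$ is bounded along almost every path, $\sum_th_{i,t}^2<\infty$.

*Step 3: Bayesian increments are square summable.* Fix any $\theta$ and put

$$x_i(t)=\mu_{i,t}(\theta),\qquad\bar x=W(t)x(t),\qquad\tilde x_i=\nu_{i,t}(\theta),\qquad\xi_i=x_i(t+1)-\tilde x_i.$$

The differences $\bar x_i-v_i(\theta)$ are nonnegative and sum over $\theta$ to $1-Z_i$. The same is true of $\tilde x_i-v_i(\theta)$. Hence $|\tilde x_i-\bar x_i|\le r_t$.

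As a function of the signal, $\xi_i$ satisfies $|\xi_i|\le1$ and $\int\xi_im_i=0$. Let $d_i=\int\xi_i\ell_i^*$ and $\sigma_i^2=\int\xi_i^2\ell_i^*$. The identity

$$\ell_i^*-m_i=2\sqrt{\ell_i^*}\big(\sqrt{\ell_i^*}-\sqrt{m_i}\big)-\big(\sqrt{\ell_i^*}-\sqrt{m_i}\big)^2$$

and the Cauchy–Schwarz inequality yield

$$|d_i|\le2h_i\sigma_i+h_i^2.\tag{7}$$

Let $X_t=\pi(t)^Tx(t)\in[0,1]$ and $\bar X=\pi(t+1)^T\bar x$. The $\xi_i$ are independent given $\mathcal G_t$, so splitting the second moment into squared mean and variance gives

$$\begin{aligned}\mathbb E[X_{t+1}^2\mid\mathcal G_t]&\ge\bar X^2-2r_t-3\sum_i|d_i|+\alpha^2\sum_i\sigma_i^2\\&\ge\bar X^2-2r_t-\Big(3+\frac{18}{\alpha^2}\Big)\sum_ih_i^2+\frac{\alpha^2}2\sum_i\sigma_i^2 .\end{aligned}$$

By (5) and Jensen's inequality, $\mathbb E[\bar X^2\mid\mathcal F_t]\ge X_t^2$. Lemma 3, applied to $1-X_t^2$, gives $\sum_t\sigma_{i,t}^2<\infty$. It follows that $\sum_t\xi_{i,t}^2<\infty$ and, by (7), that $\sum_t|d_{i,t}|<\infty$.

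*Step 4: convergence and agreement.* For an integer $k\ge1$, let

$$\Psi_t=\sum_i\pi_i(t)x_i(t)^k,\qquad J_t=\sum_i\pi_i(t+1)\Big(\sum_jW_{ij}x_j(t)^k-\bar x_i^k\Big)\ge0 .$$

Taylor's formula gives $\mathbb E[x_i(t+1)^k\mid\mathcal G_t]\le\bar x_i^k+kr_t+k|d_i|+k^2\sigma_i^2$. The error terms are bounded and summable. By (5) and Lemma 3, $\Psi_t$ converges and $\sum_tJ_t<\infty$.

For $k=2$, the bracket in $J_t$ equals $\frac12\sum_{j,l}W_{ij}W_{il}(x_j-x_l)^2$, which is at least $W_{ii}\sum_jW_{ij}(x_j-x_i)^2$. Thus

$$\sum_t\sum_{i,j}W_{ij}(t)\big(x_i(t)-x_j(t)\big)^2<\infty.\tag{8}$$

In particular $\bar x-x(t)\to0$, and therefore $x(t+1)-x(t)\to0$.

All moments of the measures $\sum_i\pi_i(t)\delta_{x_i(t)}$ on $[0,1]$ converge, so the measures converge weakly. Every limit point of $x_i(t)$ is an atom of the limit with mass at least $\alpha$. A bounded sequence with finitely many limit points and vanishing increments converges. By (8), neighbors in the flow graph have the same limit.

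*Step 5: a state kept by all agents is kept by the fusion center.* Suppose every $x_i(t)$ has a positive limit. We have $\xi_i=\tilde x_i(\ell_i^\theta/m_i-1)$ and $m_i\le2\ell_i^*+2(\sqrt{m_i}-\sqrt{\ell_i^*})^2$. Hence

$$\tilde x_i^2\,h^2(\ell_i^\theta,m_i)\le\int\xi_i^2m_i\le2\sigma_i^2+2h_i^2 .$$

By the triangle inequality, $\sum_th^2(\ell_i^\theta,\ell_i^*)<\infty$ for every $i$.

The rest is the classical Hellinger criterion [24, Ch. VII, §6]. The variable $\zeta_{i,t}=(\ell_i^\theta/\ell_i^*)^{1/2}(s_i^t)-1$ exceeds $-1$. Its conditional second moment is $h^2(\ell_i^\theta,\ell_i^*)$, and its conditional mean is $-h^2(\ell_i^\theta,\ell_i^*)/2$. So, almost surely on the event considered, $\sum_t\zeta_{i,t}$ and $\sum_t\zeta_{i,t}^2$ converge. Therefore $\Lambda_\infty(\theta)=\prod_{i,t}(1+\zeta_{i,t})^2>0$. Together with Steps 1 and 4, this proves the theorem. ∎

Under A1 the fusion center learns, so every agent does. For the symmetric gossip of [5], condition (5) holds with $\pi(t)$ uniform. An adversary who knows the truth and all past signals may then choose every contact, and delay contacts for as long as it likes. It cannot prevent learning unless it eventually stops all contact across some cut.

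The theorem also applies to networks fixed in advance. The weights in [12] are of order $\lambda_t$ on a fixed strongly connected graph. They form a balanced chain with diagonals bounded below, so (5) holds by [21]. Learning thus needs only $\sum_t\lambda_t=\infty$, in place of the condition $t\lambda_t\to\infty$ assumed there.

## IV. Distributed Learning under Adaptive Scheduling

We now fix a menu and assume A1–A3. The first lemma shows that a uniformly connected scheduler cannot keep the agents far apart. Any manipulation must therefore move them together.

**Lemma 5.** *Let the scheduler be uniformly connected. Let $y_{t+1}=W(t)y_t+\gamma_t$, where $y_0$ is deterministic and $\gamma_t$ is a fixed square-integrable function of the signals in slot $t$. Then $\omega(y_t)$ is bounded in $L^2$, and almost surely*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\omega(y_t)\le C\,\mathbb E\|\gamma_0\|_\infty,\qquad C=\frac{2N}{\beta\delta^N}.$$

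*Proof.* Let $I_t$ indicate that $W(t+N-1)\cdots W(t)$ is positive. In that case all its entries are at least $\delta^N$. Hence

$$\omega(y_{t+N})\le(1-\delta^NI_t)\,\omega(y_t)+2\sum_{\tau=t}^{t+N-1}\|\gamma_\tau\|_\infty .$$

Since $\mathbb E[(1-\delta^NI_t)^2\mid\mathcal F_t]\le1-\beta\delta^N$, Minkowski's inequality gives the $L^2$ bound. Summing over $t<T$ gives

$$\delta^N\sum_{t<T}I_t\,\omega(y_t)\le\sum_{t<N}\omega(y_t)+2N\sum_{\tau<T+N}\|\gamma_\tau\|_\infty .$$

Along each residue class modulo $N$, the terms $(I_t-\mathbb E[I_t\mid\mathcal F_t])\,\omega(y_t)$ are martingale differences bounded in $L^2$. So the left side is at least $\beta\delta^N\sum_{t<T}\omega(y_t)-o(T)$. The strong law of large numbers finishes the proof. ∎

### A. Learning Rate Analysis

**Theorem 6.** *Under dual averaging, let the scheduler be uniformly connected with strength at most $\eta\le1$. Then, almost surely, for all $i$ and $\theta$,*

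$$\limsup_{t\to\infty}\Big|\frac1t\log\frac{\mu_{i,t}(\theta^*)}{\mu_{i,t}(\theta)}-D(\theta^*,\theta)\Big|\le C\eta\sum_{k\text{ exposed}}\mathbb E\Big|\log\frac{\ell_k(s_k|\theta^*)}{\ell_k(s_k|\theta)}\Big| .$$

*In particular, if every agent with informative signals is protected, the rate is exactly $D(\theta^*,\theta)$ for every such scheduler.*

*Proof.* Along the realized matrices, (1) is linear. So $z_t(\theta^*)-z_t(\theta)\in\mathbb R^n$ is the sum of a bounded term due to the priors and a term $y_t=y_t^P+y_t^E$. Here $y^P$ and $y^E$ start at zero and are driven by the log-likelihood ratios of the protected and the exposed agents, respectively. By Definition 2, $b_a^Ty_t^P=0$ for all $a$.

Let $\gamma_t$ be the vector of log-likelihood ratios. Then

$$\pi^Ty_{t+1}-\pi^Ty_t=\pi^T(W(t)-I)y_t+\pi^T\gamma_t.\tag{9}$$

The time average of the last term tends to $D(\theta^*,\theta)$. The first term on the right is at most $\omega(y_t)$ in absolute value. Since $\sum_ab_a=0$, its conditional mean given $\mathcal F_t$ is

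$$\sum_a\Big(p_t(a)-\frac{1-\eta}K\Big)b_a^Ty_t^E .$$

By (4), this is at most $\eta\,\omega(y_t^E)$ in absolute value. Lemmas 3 and 5 now give the stated bound for $\pi^Ty_t/t$. They also give $\omega(y_t)=o(t)$, so the bound holds for each agent. ∎

An agent can be protected while others are exposed. Suppose that agent 1 has a fixed self-weight, and that all other agents give it one fixed common weight. The span of $\mathbf 1$ and $\mathbf e_1$ is then invariant under $\mathcal W$ and annihilated by every $b_a$. So agent 1 is protected, however the remaining weights are chosen.

### B. Manipulation Analysis

We next show that the evidence of exposed agents can be overridden entirely. We assume the following.

**A4.** Some agent is exposed. Each protected agent either has uninformative signals or has the same likelihoods as an exposed agent.

When the $\bar W_a$ have no common stationary distribution, A4 holds for every model with identical agents. If all agents are exposed, it holds for every model.

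Fix a target $\theta^\circ\in\Theta$, and let $u_t(\theta)=z_t(\theta)-z_t(\theta^\circ)\in\mathbb R^n$. For a time $\tau$ and an $\mathcal F_\tau$-measurable $\lambda\in\mathbb R^\Theta$, define

$$y_t=\sum_\theta\lambda(\theta)u_t(\theta),\qquad f_i=\sum_\theta\lambda(\theta)\log\frac{\ell_i(\cdot|\theta)}{\ell_i(\cdot|\theta^\circ)},\qquad M_i=\min_{c\in\mathbb R}\int|f_i-c|\,\ell_i^*.\tag{10}$$

Then $y_{t+1}=W(t)y_t+(f_i(s_i^t))_{i\in V}$ for $t\ge\tau$.

**Lemma 7.** *Under A4 there are $L\in\mathbb N$ and $\kappa\in(0,1)$, depending only on the menu, such that every scheduler of strength at most $1/2$ satisfies*

$$\sum_{t=\tau}^{\tau+L-1}\mathbb E[\chi(y_t)\mid\mathcal F_\tau]\ge\kappa L\sum_i\pi_iM_i.\tag{11}$$

*Proof.* For each exposed agent $i$, fix an action and a product of length $r\le n-1$ with $c_i=b_a^TW_r\cdots W_1\mathbf e_i\ne0$. By A4, some exposed agent $i$ maximizes $M_i$.

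Condition on $\mathcal G_\tau$, and consider the event that $W(\tau+j)=W_j$ for $j=1,\dots,r$. On this event, $b_a^Ty_{\tau+r+1}$ equals $c_if_i(s_i^\tau)$ plus a function of the other signals in slots $\tau,\dots,\tau+r$. Each $W_j$ has conditional probability at least $q$, whatever the past. So the law of these signals, restricted to the event, dominates $q^r$ times their product law. Integrating first over $s_i^\tau$ gives

$$\mathbb E\big[|b_a^Ty_{\tau+r+1}|\,\big|\,\mathcal F_\tau\big]\ge q^r|c_i|M_i .$$

Since $\chi\ge0$, inequality (4) yields (11) with $L=n+1$ and $\kappa=q^{n-1}\min_i|c_i|/(KL)$, where the minimum is over exposed agents. Finally, $|c_i|\le1$ by (4), so $\kappa<1$. ∎

**Theorem 8.** *Assume A4, let $0<\eta\le1/2$, and suppose that*

$$\Big|\frac{\ell_i(s|\theta)}{\ell_i(s|\theta')}-1\Big|\le\kappa\eta\qquad\text{for all }i,s,\theta,\theta'.\tag{12}$$

*For every $\theta^\circ\in\Theta$ there is a scheduler of strength at most $\eta$, which observes only the beliefs, with the following property. Whatever the true state and the priors, dual averaging almost surely satisfies*

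$$\liminf_{t\to\infty}\frac1t\log\frac{\mu_{i,t}(\theta^\circ)}{\mu_{i,t}(\theta)}\ge D(\theta^\circ,\theta)>0\qquad\text{for all }i\text{ and all }\theta\ne\theta^\circ .$$

*Proof.* Let $Y_t(\theta)=\pi^Tu_t(\theta)+tD(\theta^\circ,\theta)$. By Lemmas 3 and 5, $\omega(u_t(\theta))=o(t)$. It therefore suffices to show that the positive part $Y_t^+$ is $o(t)$. By the decomposition (9) and Lemma 5, the increments of $Y_t$ are bounded in $L^2$.

Divide time into blocks of $L$ slots. At the start $\tau$ of a block, set $\lambda=Y_\tau^+$ and define $y_t$ by (10). In each slot of the block, the scheduler takes an action minimizing $b_a^Ty_t$ with probability $\eta$, and a uniform action otherwise. This rule does not use $\theta^*$.

By the definition of $D$,

$$\sum_\theta\lambda(\theta)D(\theta^\circ,\theta)=-\sum_i\pi_i\int f_i\,\ell_i^{\theta^\circ}.$$

Hence, for $t$ in the block,

$$\mathbb E[\lambda^T(Y_{t+1}-Y_t)\mid\mathcal F_t]=-\eta\chi(y_t)+\sum_i\pi_i\int f_i\,(\ell_i^*-\ell_i^{\theta^\circ}).$$

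The last integral does not change when a constant is subtracted from $f_i$. By (12), it is at most $\kappa\eta M_i$. Summing over the block and using Lemma 7, we obtain

$$\mathbb E[\lambda^T\Delta\mid\mathcal F_\tau]\le0,\qquad\Delta=Y_{\tau+L}-Y_\tau.\tag{13}$$

This is Blackwell's condition for approaching the negative orthant.

To conclude, let $S_k=\|Y_{kL}^+\|_2^2$ and $\tau=kL$. We have $\|(Y_\tau+\Delta)^+\|_2\le\|\lambda+\Delta\|_2$, so (13) gives

$$\mathbb E[S_{k+1}\mid\mathcal F_{kL}]\le S_k+e_k,\qquad e_k=\mathbb E[\|\Delta\|_2^2\mid\mathcal F_{kL}].$$

Here $\sup_k\mathbb Ee_k<\infty$, so $\sum_ke_k/k^2<\infty$ almost surely. The Robbins–Siegmund theorem [23] shows that $S_k/k^2$ converges almost surely. Since $\mathbb ES_k=O(k)$, Fatou's lemma shows that the limit is zero. The increments within a block are $o(t)$ by Lemma 3, so $Y_t^+=o(t)$. ∎

The agents thus accept the target at least as fast as they would on the unmanipulated network if it were true. Every signal is genuine, every likelihood is correctly specified, and every agent follows (1). The constant $\kappa$ does not depend on the number of states or on the form of the signals.

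Theorems 6 and 8 match in order. Suppose some agent is exposed, and all agents receive binary signals with log-likelihood ratio $\pm\varepsilon$, where $\varepsilon$ is small. Then $D=\varepsilon\tanh(\varepsilon/2)$. Learning is guaranteed when $\eta<\tanh(\varepsilon/2)/(Cn)$, while strength $2\varepsilon/\kappa$ suffices to dictate the outcome. Some restriction to weak signals is necessary: if $\mathbb E\min_i\log(\ell_i^*/\ell_i^\theta)(s_i)>0$, then (1) rejects $\theta$ under every schedule.

The general value of $\kappa$ is crude, and for natural menus it can be independent of $n$. Let action $a$ show agent $a$'s belief to everybody, so that $W=(I+\mathbf 1\mathbf e_a^T)/2$. Then $\pi$ is uniform. Writing $\bar y$ for the mean of $y$,

$$\chi(y)=\tfrac12\big(\bar y-\min_iy_i\big)\ge\frac1{4n}\sum_i|y_i-\bar y| .$$

At time $\tau+1$, the $i$-th summand has conditional mean at least $(1-1/n)M_i\ge M_i/2$. So (11) holds with $L=2$ and $\kappa=1/16$. A platform that selects a fraction $\eta$ of the posts overrides all signals with likelihood ratios within $1\pm\eta/16$, in a population of any size.

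### C. Characterization of Learning

The next result shows that changing the pooling rule does not remove the vulnerability.

**Proposition 9.** *Suppose some $b_a\ne0$. Let $\Theta=\{\theta^\circ,\theta'\}$, and give every agent binary signals with log-likelihood ratio $\pm\varepsilon$. There are $\varepsilon_0>0$, depending only on the menu, and a scheduler of strength $1/2$ with the following property. For $0<\varepsilon<\varepsilon_0$, every admissible rule and either true state, all beliefs converge to $\theta^\circ$ exponentially fast almost surely.*

*Proof.* Let $y_t$ be the vector of log-odds of $\theta^\circ$, let $\omega_t=\omega(y_t)$, and let $y'_t$ be the log-odds after pooling. The scheduler tosses a fair coin. It maximizes $b_a^Ty_t$ on heads and acts uniformly on tails.

With two states, (6) gives $e^{\pm y'_t}\le W(t)e^{\pm y_t}$ componentwise. So $y_t'$ lies within the range of $y_t$, and Hoeffding's lemma gives

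$$\|y_t'-W(t)y_t\|_\infty\le\omega_t^2/8.\tag{14}$$

We first bound $\omega_t$. Fix a sequence of $N$ matrices from $\mathcal W$ with positive product. Let $I_k$ indicate that the $k$-th block of $N$ slots has only tails and produces this sequence. The $I_k$ are i.i.d., with some mean $\beta>0$. Iterating the exponential inequalities, and using $1-e^{-x}\ge\min(x,1)/2$, gives

$$\omega_{(k+1)N}\le\omega_{kN}+2N\varepsilon-\tfrac12I_k\delta^N\min(\omega_{kN},1).$$

Put $H=8N/(\beta\delta^N)$ and suppose $\varepsilon\le1/H$. Distinguishing the cases $\omega_{kN}\ge H\varepsilon$ and $\omega_{kN}<H\varepsilon$, induction gives $\omega_{kN}\le\varepsilon(H+2N+R_k)$, where

$$R_0=\omega_0/\varepsilon,\qquad R_{k+1}=\big(R_k+2N-\tfrac12I_k\delta^NH\big)^+ .$$

This is a reflected random walk with bounded i.i.d. steps of mean $-2N$, whose law does not depend on $\varepsilon$. It is bounded in $L^2$, and the time average of $R_k^2$ converges to the finite stationary second moment [25]. Within a block, $\omega_t$ grows by at most $2\varepsilon$ per slot. Hence $\omega_t$ is bounded in $L^2$, and

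$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\omega_t^2\le C'\varepsilon^2$$

almost surely, with $C'$ depending only on the menu.

Now fix $a$ and $i$ with $b_a(i)\ne0$. By (4), the term $\pi^T(W(t)-I)y_t$ has conditional mean at least $|b_a^Ty_t|/(2K)$ given $\mathcal F_t$. The vector $y_t$ contains the fresh signal $s_i^{t-1}$, whose log-likelihood ratio has mean absolute deviation at least $2\varepsilon/(1+e^\varepsilon)\ge\varepsilon/2$ about any constant. So, given $\mathcal G_{t-1}$, that term has mean at least $|b_a(i)|\varepsilon/(4K)$. The signals themselves have mean at least $-\varepsilon^2/2$. By (14) and Lemma 3,

$$\liminf_{t\to\infty}\frac{\pi^Ty_t}t\ge\frac{|b_a(i)|}{4K}\,\varepsilon-\Big(\frac12+\frac{C'}8\Big)\varepsilon^2 .$$

This is positive for small $\varepsilon$, and $\omega_t=o(t)$. ∎

**Theorem 10.** *For a menu satisfying A3, the following are equivalent. Signal models range over those satisfying A1 and A2.*

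*(a) The matrices $\bar W_1,\dots,\bar W_K$ have a common stationary distribution.*

*(b) For every model, admissible rule and scheduler, all agents learn almost surely on the event that the flow graph is connected.*

*(c) For every model and uniformly connected scheduler, dual averaging almost surely rejects each $\theta\ne\theta^*$ at the exact rate $D(\theta^*,\theta)$.*

*(d) Some admissible rule learns with positive probability for every model and every uniformly connected scheduler.*

*Proof.* Under (a), condition (5) holds with $\pi(t)=\pi$, and no agent is exposed. Theorems 4 and 6 give (b) and (c). Uniform connectivity makes the flow graph connected almost surely, by the conditional Borel–Cantelli lemma, so (b) implies (d). Since $D(\theta^*,\theta)>0$, (c) also implies (d). Finally, (d) implies (a) by Proposition 9. ∎

Consider the equal-neighbor rule [18], in which each agent weights itself and its neighbors equally. On a connected undirected graph, its stationary distribution is proportional to one plus the degree. A choice between two graphs for which these distributions differ is therefore enough for manipulation. Our last result shows that the failure needs no adversary.

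**Proposition 11.** *Let three agents run (1) with two states and equal-neighbor weights. In each slot all pairs communicate, except the pair holding the highest and the lowest belief, with ties broken arbitrarily. Let each signal equal $1$ with probability $5\rho/4$ under $\theta^*$ and $\rho$ under the false state, and equal $0$ otherwise. For small $\rho>0$, all beliefs almost surely converge exponentially fast to the false state.*

*Proof.* Let $y_t$ be the log-odds of $\theta^*$. Pooling sends the sorted values $a\le b\le c$ to

$$\frac{a+b}2\le\frac{a+b+c}3\le\frac{b+c}2 .$$

This halves $\omega(y)$ and preserves $\Phi(y)=\frac17\big(2\sum_iy_i+\operatorname{med}(y)\big)$.

A signal $s_i$ adds $-v+(u+v)s_i$ to $y_i$, where $u=\log\frac54$ and $v=\rho/4+O(\rho^2)$. Some signal equals $1$ with probability $O(\rho)$. Hence $\omega(y_t)$ is bounded, and its long-run average is $O(\rho)$.

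Apart from the common shift $-v$, a single signal equal to $1$ raises the median by at most $\omega(y_t)$. Two or more occur with probability $O(\rho^2)$. Therefore

$$\mathbb E[\Phi(y_{t+1})-\Phi(y_t)\mid\mathcal F_t]\le\Big(\frac{15}{14}\log\frac54-\frac14\Big)\rho+O(\rho)\,\omega(y_t)+O(\rho^2).$$

The coefficient in parentheses is below $-0.01$. By Lemma 3, $\limsup_t\Phi(y_t)/t<0$ for small $\rho$. ∎

Here the network is undirected and connected in every slot, and it treats the two states symmetrically. Each agent would learn if left alone. The group fails because an agent who receives the rare evidence becomes an outlier, and its weight drops from $1/3$ to $2/7$.

## V. Conclusion

We determined when distributed dual averaging survives a network that responds to the agents' beliefs. Connectivity is not sufficient. The deciding property is whether the expected influence of a signal is settled before the signal is seen. If it is, dual averaging and every other admissible rule exclude exactly the states that a fusion center excludes. If it is not, a scheduler that controls a small fraction of the slots can make weakly informed agents converge to a state of its choice. The converse was proved for finite menus that are available in every slot. Extending it to networks with their own dynamics, such as mobile agents, and finding the exact worst-case rate for strong signals remain open.
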